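# Minimax Regret for Reinforcement Learning with a Linear Optimal Action-value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning under the sole structural assumption that the optimal action-value function is a linear combination of $d$ known features. Writing $H$ for the horizon and $m := \min\{d,H\}$, we prove that the minimax regret over $n$ episodes is $(ed/m)^{\Theta(m)}\sqrt n$, up to logarithmic factors, whenever this is smaller than $n$. In particular, regret $2^{O(d)}\sqrt n\log^3(eHn)$ is attainable for every horizon and any number of states and actions. Previous upper bounds either require a simulator and grow exponentially in $H$, or need of order $(H/\varepsilon)^d$ episodes to reach accuracy $\varepsilon$. The main step is to show that a policy which redraws its parameter at every step either performs well or discredits a $2^{-O(d)}$ fraction of the candidate parameters.

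## 1 Introduction

Reinforcement learning in large state spaces relies on function approximation. One of the most basic models for it asserts that the optimal action-value function $Q^*$ is linear in $d$ known features, and places no other restriction on the rewards or transitions. Wen and Van Roy (2013) showed that deterministic problems of this kind can be solved with at most $d$ suboptimal episodes.

Stochastic problems behave very differently. Weisz, Amortila and Szepesvári (2021) proved that they can require $e^{\Omega(\min\{d,H\})}$ samples. This rules out polynomial sample complexity, but it does not determine the true cost, because the available upper bounds are much larger.

For example, suppose that there are a handful of features and the horizon is long. The lower bound is then a constant. Least-squares value iteration can multiply its error by $\sqrt d$ at each step, so its guarantee is exponential in $H$. Searching a grid of parameters requires spacing $\varepsilon/H$, and hence about $(H/\varepsilon)^d$ candidate policies. It is natural to ask whether the dimension must enter the exponent of $H$, or of $1/\varepsilon$. We show that it need enter neither, and we identify the order of the exponential factor that remains.

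### 1.1 Related Work

Polynomial guarantees are known under stronger assumptions. These include linear transitions (Jin et al., 2020), closure under the Bellman operator (Zanette et al., 2020) and linearity of both $Q^*$ and $V^*$ (Du et al., 2021). Others assume an action gap and the ability to revisit states (Li et al., 2021), or deterministic dynamics and linear action values for every policy (Ke et al., 2026).

Jiang and Agarwal (2018) asked whether a long horizon makes learning harder when the total reward is bounded. Logarithmic dependence on $H$ has since been obtained for tabular problems (Wang et al., 2020) and for linear transitions (Zhang et al., 2024).

The nearest predecessor of our work is Weisz, Amortila and Szepesvári (2021). Besides their lower bound, they show that $O(H^5d^{H+1}/\varepsilon^2)$ simulator queries suffice to find an $\varepsilon$-optimal policy. Wang, Wang and Kakade (2021) extend the lower bound to online problems with an action gap, and Weisz, Szepesvári and György (2022) obtain exponential lower bounds with few actions. Kane et al. (2023) prove computational lower bounds. Running a bandit algorithm on the grid of policies described above gives regret of order $H^{d/(d+2)}n^{(d+1)/(d+2)}$. We know of no published $\sqrt n$ regret bound under linearity of $Q^*$ alone, and of no sample complexity bound of the form $2^{O(d)}\mathrm{poly}(H,1/\varepsilon)$.

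Several of our tools have antecedents. Testing a value function by its average Bellman error is due to Jiang et al. (2017). Exponential weights with a bonus for optimistic hypotheses appear in Zhang (2022) and Dann et al. (2021). The joint design of a policy and a loss estimate appears in Lattimore and Szepesvári (2020).

Lemma B.1 is a form of outlier removal, in the spirit of Dunagan and Vempala (2004). Zanette et al. (2019) control error propagation through the $\ell_1$ norm of extrapolation weights, and the trade-off in Lemma B.3 parallels that of Barvinok (2014) for polytopes. Our lower bound adapts the constructions of Weisz, Amortila and Szepesvári (2021) and Wang, Wang and Kakade (2021).

### 1.2 Contribution

Our main result, Theorem 3.3, determines the minimax regret up to logarithmic factors and a universal constant in the exponent. The lower bound adds the factor $\sqrt n$ to a known type of construction. The principal novelty is in the upper bounds, which use no simulator.

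For long horizons, we do not propagate estimation errors through the Bellman equation. Instead, we act greedily for a parameter that is drawn afresh at each step from a distribution $\nu$. At every state, dilating $\nu$ by a factor of two at least doubles the average loss that its parameters attribute to this policy. A parameter that is consistent with the data, however, attributes a total loss equal to its predicted value minus the observed return. For a suitable $\nu$, these two facts are compatible only if the return is high.

### 1.3 Overview

Section 2 defines the model and reduces regret minimisation to the design of a single episode (Theorem 2.3). Section 3 states the main results, and Section 4 explains the ideas behind them. Complete proofs are in the appendices.

### 1.4 Notation

We write $[N] := \{1,\dots,N\}$, $x\wedge y := \min\{x,y\}$, $x\vee y := \max\{x,y\}$ and $x_+ := x\vee0$. The symbols $C$ and $c$ denote positive universal constants whose values may change between appearances.

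For a signed measure $\lambda$ on a finite set, $\lambda(f) := \sum_\theta\lambda(\theta)f(\theta)$. Inequalities between measures are pointwise. If $\lambda$ is a distribution, then $\lambda_A$ is its conditional distribution on $A$. A convex body is a compact convex set with non-empty interior, and $\|\cdot\|_*$ denotes a dual norm.

## 2 Problem Set-up

### 2.1 Decision Processes and Regret

A Markov decision process (MDP) has a countable state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H$. At step $h\in[H]$, the learner observes $s_h$ and chooses $a_h$. The pair $(r_h,s_{h+1})$ is then drawn from an unknown distribution depending on $(h,s_h,a_h)$.

Rewards are non-negative, and $R_h := \sum_{l=h}^Hr_l\le1$ almost surely, from every state and under every policy. We put $R := R_1$. The optimal value functions take values in $[0,1]$ and satisfy
$$
Q_h^*(s,a)=\mathbb E\{r_h+V_{h+1}^*(s_{h+1})\mid s_h=s,\ a_h=a\},\qquad V_h^*(s)=\max_aQ_h^*(s,a),
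$$
with $V_{H+1}^* := 0$. The learner knows bounded feature maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$.

**Definition 2.1 (Realisability).** An MDP is *realisable* if there exists $\theta^*\in\mathbb R^d$ such that $Q_h^*(s,a)=\langle\phi_h(s,a),\theta^*\rangle$ for all $h,s,a$. It is *stagewise realisable* if this holds with a separate vector $\theta_h^*$ at each step.

The first condition is the model of Weisz, Amortila and Szepesvári (2021), and it implies the second.

The learner plays $n$ episodes. The initial state $s_1^k$ of episode $k$ may be chosen adversarially on the basis of earlier episodes. With $R^k$ denoting the return in episode $k$, the regret is
$$
\mathrm{Reg}_n := \mathbb E\sum_{k=1}^n\{V_1^*(s_1^k)-R^k\}.
$$
The minimax regret is $\mathcal R(d,H,n) := \sup_{\mathcal S,\mathcal A,\phi}\inf_{\text{learner}}\sup\mathrm{Reg}_n$, where the inner supremum is over realisable MDPs and initial states.

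### 2.2 Candidate Parameters

In the realisable case, let $\mathcal L$ be the span of the features, and equip $\mathbb R^d$ with the norm
$$
\|\theta\| := \sup_{h,s,a}|\langle\phi_h(s,a),\theta\rangle|\ \vee\ \min_{x\in\mathcal L}\|\theta-x\|_2.
$$
After projecting $\theta^*$ onto $\mathcal L$, we have $\|\theta^*\|\le1$. Set
$$
\rho := \frac1{8Hn},
$$
and let $\Theta$ be a $\rho$-cover of the unit ball, contained in that ball, with $|\Theta|\le(3/\rho)^d$. We say that the parameter has $J := 1$ block, and we write $\theta_h := \theta$ for every $h$.

In the stagewise case there are $J := H$ blocks. Block $h$ has its own norm, defined in the same way from $\phi_h$ alone, and $\Theta$ is the product of the $H$ covers.

In both cases $|\Theta|\le(3/\rho)^{dJ}$, and some $\theta^\circ\in\Theta$ is within $\rho$ of $\theta^*$ in every block. For any parameter $\theta$, whether or not it lies in $\Theta$, define
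$$
Q_h^\theta(s,a) := \langle\phi_h(s,a),\theta_h\rangle,\qquad V_h^\theta(s) := \max_aQ_h^\theta(s,a),\qquad V_{H+1}^\theta := 0.
$$
Let $\pi_h^\theta(s)$ be a maximising action, with ties broken in a fixed order. For $\theta\in\Theta$ we have $|Q_h^\theta|\le1$.

### 2.3 Tests

For a distribution $\lambda$ on $\Theta$ and a state $s$, let
$$
v(\lambda,s) := 2\min_{\theta\in\operatorname{supp}\lambda}V_1^\theta(s)-\max_{\theta\in\operatorname{supp}\lambda}V_1^\theta(s).
$$

**Definition 2.2 (Test).** Let $\Gamma\ge1$. A *$\Gamma$-test* for $(\lambda,s)$ is a randomised rule for playing one episode from $s$, together with a function $L:\Theta\to[-\Gamma,\Gamma]$ that vanishes outside $\operatorname{supp}\lambda$. The function $L$ is computed from the episode and the randomness of the rule. Neither may use knowledge of the MDP. For every MDP in the class under consideration, we require that

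1. $\mathbb E\,L(\theta^\circ)\le\Gamma/n$;
2. $\mathbb E\{R+\lambda(L)\}\ge v(\lambda,s)-\Gamma/n$.

Thus a test charges any shortfall in the return to the candidates, while charging almost nothing, in expectation, to the correct one.

**Theorem 2.3.** *If a $\Gamma$-test exists for every $(\lambda,s)$, then there is a learner with*
$$
\mathrm{Reg}_n\le C\,\Gamma\sqrt n\,\log(en|\Theta|).
$$

Our tests involve only choices from finite sets and from compact convex sets. Taking the first element, or the element of least Euclidean norm, makes these choices measurable in $\lambda$.

## 3 Main Results

Our first result shows that the horizon costs only a logarithmic factor.

**Theorem 3.1.** *For all $d,H,n\in\mathbb N$ and all feature maps, there is a learner such that, in every realisable MDP,*
$$
\mathrm{Reg}_n\le C\,d\,32^d\sqrt n\,\log^3(eHn).
$$

When the horizon is much smaller than the dimension, a different test gives a better bound. It also allows the parameter to vary between steps.

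**Theorem 3.2.** *For all $d,H,n\in\mathbb N$ and all feature maps, there is a learner such that, in every stagewise realisable MDP,*
$$
\mathrm{Reg}_n\le C\,d^2H^3\Bigl(1+\frac dH\Bigr)^H\Bigl(1+\frac{2H}d\Bigr)^d\sqrt n\,\log^2(eHn).
$$

Together, these two bounds have the optimal exponential order.

**Theorem 3.3.** *Let $m := d\wedge H$ and $\Psi := m\log(ed/m)$. There is a universal constant $d_0$ such that, for all $d\ge d_0$ and $H,n\in\mathbb N$,*
$$
c\,\bigl(n\wedge e^{c\Psi}\sqrt n\bigr)\ \le\ \mathcal R(d,H,n)\ \le\ n\wedge Ce^{8\Psi}\sqrt n\,\log^3(eHn).
$$
*If $H\le d$, the same bounds hold for stagewise realisable MDPs.*

The coefficient of $\sqrt n$ therefore grows like $d^{\Theta(H)}$ for short horizons. It reaches $2^{\Theta(d)}$ when $H$ is of order $d$, and grows at most polylogarithmically in $H$ thereafter.

If the initial state is fixed, then a uniformly chosen one of the $n$ policies played has expected suboptimality $\mathrm{Reg}_n/n$. Hence
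$$
e^{O(\Psi)}\,\varepsilon^{-2}\log^6(eH/\varepsilon)
$$
episodes suffice for expected accuracy $\varepsilon\in(0,1)$. For $H\ge d$ the leading factor is $2^{O(d)}$, compared with $d^{H+1}$ for value iteration with a simulator and $(H/\varepsilon)^d$ for grid search.

These results are statistical. Our learners are not computationally efficient, and we have not optimised the constants in the exponents.

## 4 Proof Sketches

Theorem 2.3 is proved by running exponential weights on $\Theta$. The loss of a candidate is its rescaled test statistic minus the value that it predicts. In each episode we test a group of candidates that make similar predictions.

For Theorem 3.1, fix a distribution $\nu$ on $\Theta$. At each step, draw a fresh $\vartheta\sim\nu$ and play $\pi_h^\vartheta(s_h)$. The mean feature at $s$ is $\bar\phi_h(s) := \mathbb E_{\vartheta\sim\nu}\,\phi_h(s,\pi_h^\vartheta(s))$. The losses that a parameter $\theta$ attributes to this policy, at one state and over the episode, are
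$$
g_h(s,\theta) := V_h^\theta(s)-\langle\bar\phi_h(s),\theta\rangle,\qquad G(\theta) := \sum_{h=1}^Hg_h(s_h,\theta).\tag{1}
$$
Both are non-negative and convex in $\theta$. For every $x_0\in\mathbb R^d$,
$$
\mathbb E_{\vartheta\sim\nu}\,g_h(s,2\vartheta+x_0)\ \ge\ \mathbb E_{\vartheta\sim\nu}\bigl\langle\phi_h(s,\pi_h^\vartheta(s))-\bar\phi_h(s),\,2\vartheta+x_0\bigr\rangle\ =\ 2\,\mathbb E_{\vartheta\sim\nu}\,g_h(s,\vartheta).\tag{2}
$$
The inequality holds because $\pi_h^\vartheta(s)$ is one of the available actions. The translation $x_0$ disappears because the first argument of the inner product has mean zero.

A volume argument provides $\nu$ and a second distribution $\omega$ such that each dilated point $2\vartheta+x_0$ is approximately an average of candidates, and these averages combine to give $\omega$. Both distributions have density at most $2^{O(d)}\log(eHn)$ relative to $\lambda$. By (2) and Jensen's inequality, $\omega(G)\ge2\nu(G)$ on every trajectory, up to a negligible error.

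Call $\theta$ consistent if $\mathbb E\,G(\theta)=V_1^\theta(s_1)-\mathbb ER$, as is the case for $\theta^*$. If all candidates were consistent, then $\omega(G)\ge2\nu(G)$ would rearrange to $\mathbb ER\ge v(\lambda,s_1)$. A weighted sum of the inconsistencies therefore serves as a test. To avoid a factor of $H$, we truncate $G$ at a logarithmic level, which $G(\theta^*)$ rarely exceeds.

For Theorem 3.2, we write the parameter used at step $h$ as an affine combination of candidates, with weights of $\ell_1$ norm at most $1+d/H$. The parameter for the next step is drawn from the positive weights. Errors then grow by at most $(1+d/H)^H$, and the other exponential factor bounds the density of the weights.

For the lower bound, a small bonus is hidden behind one of exponentially many actions. Nearly orthogonal features keep $Q^*$ linear, while the other actions reveal exponentially little about the bonus.

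## 5 Summary

We have shown that the minimax regret under linearity of $Q^*$ is $(ed/m)^{\Theta(m)}\sqrt n$, where $m=d\wedge H$, up to logarithmic factors and the trivial bound $n$. Once the horizon exceeds the dimension, the exponential cost depends on the dimension alone.

Two questions remain. We have not identified the best constant in the exponent. Also, for the weaker stagewise model with $H$ much larger than $d$, our bounds leave a gap between $2^{\Omega(d)}$ and $(H/d)^{O(d)}$.

## A Exponential Weights

**Proof of Theorem 2.3.** Put $\varepsilon := n^{-1/2}$ and $\eta := 1/(2\Gamma\sqrt n)$. The learner maintains a distribution $\mu$ on $\Theta$, initially uniform. We describe one episode, conditioning on the past and on its initial state $s$. Write $V(\theta) := V_1^\theta(s)$ and $\bar v := \mu(V)$.

*Slices.* Partition $\Theta$ into the following sets, where $a$ ranges over the numbers $\varepsilon(5/4)^l<2$ with $l=0,1,2,\dots$:

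- the central slice $\{|V-\bar v|\le\varepsilon\}$;
- the upper slices $\{a<V-\bar v\le5a/4\}$;
- the lower slices $\{a<\bar v-V\le5a/4\}$.

Discard the empty slices. At most $N_0\le C\log(en)$ remain.

For a slice $S$, let $v_S := v(\mu_S,s)\le1$. On the central slice, $v_S-\bar v\ge-3\varepsilon$. On an upper slice, $v_S-\bar v\ge3a/4\ge\frac35(V-\bar v)$. On a lower slice, $v_S-\bar v\ge-3a/2\ge-\frac32(\bar v-V)$.

Let $w_S := 3\mu(S)/Z$ for upper slices and $w_S := \mu(S)/Z$ otherwise, where $Z\in[1,3]$ is chosen so that $\sum_Sw_S=1$. With $u := \mu((V-\bar v)_+)=\mu((\bar v-V)_+)$, we obtain
$$
Z\sum_Sw_S(v_S-\bar v)\ge\tfrac95(u-\varepsilon)-\tfrac32u-3\varepsilon\ge-5\varepsilon.
$$
Consequently,
$$
\sum_Sw_Sv_S\ge\bar v-5\varepsilon\qquad\text{and}\qquad w_S\le3\mu(S).\tag{3}
$$

*The learner.* Draw a slice $S$ with probability $w_S$. If $\mu(S)\ge\varepsilon$, run the test for $(\mu_S,s)$ to obtain $L$. Otherwise, play arbitrarily and set $L := 0$. Define
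$$
\ell(\theta) := \frac{L(\theta)}{\mu(S)}-V(\theta),
$$
and replace $\mu$ by the distribution proportional to $\mu e^{-\eta\ell}$.

*One episode.* We have $\mu(\ell)=\mu_S(L)-\bar v$. Slices with $\mu(S)<\varepsilon$ have total probability at most $3N_0\varepsilon$, and on them $R+\mu_S(L)\ge0\ge v_S-1$. By (3) and property 2 of a test,
$$
\mathbb E\{R+\mu(\ell)\}\ge-(5+3N_0)\varepsilon-\Gamma/n.
$$
Only the slice containing $\theta^\circ$ can give $L(\theta^\circ)\ne0$. Hence (3) and property 1 give $\mathbb E\,\ell(\theta^\circ)\le3\Gamma/n-V_1^*(s)+\rho$. Combining these inequalities,
$$
V_1^*(s)-\mathbb ER\le\mathbb E\{\mu(\ell)-\ell(\theta^\circ)\}+(5+3N_0)\varepsilon+4\Gamma/n+\rho.\tag{4}
$$
Since $L$ vanishes outside $S$, we also have
$$
\mathbb E\,\mu(\ell^2)\le2+2\sum_S\frac{w_S\Gamma^2}{\mu(S)}\le2+6N_0\Gamma^2.\tag{5}
$$

*Summation.* We have $|\ell|\le\Gamma/\varepsilon+1\le1/\eta$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Indexing episodes by $k$,
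$$
-\log|\Theta|-\eta\sum_k\ell_k(\theta^\circ)\le\sum_k\log\mu_k(e^{-\eta\ell_k})\le-\eta\sum_k\mu_k(\ell_k)+\eta^2\sum_k\mu_k(\ell_k^2).
$$
Together with (4) and (5), this yields
$$
\mathrm{Reg}_n\le\frac{\log|\Theta|}\eta+\eta n(2+6N_0\Gamma^2)+(5+3N_0)\sqrt n+4\Gamma+1\le C\,\Gamma\sqrt n\log(en|\Theta|).\qquad\square
$$

## B Convex Geometry

We use three classical facts about a convex body $K\subset\mathbb R^d$ with centroid $z$.

- **(G1)** Every closed half-space containing $z$ contains at least a fraction $1/e$ of the volume of $K$ (Grünbaum, 1960).
- **(G2)** We have $-(K-z)\subseteq d(K-z)$, and hence $K-K\subseteq(d+1)(K-z)$ (see Schneider, 2014).
- **(G3)** We have $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$ (Rogers and Shephard, 1957).

Let $B_j$ be the unit ball of block $j\in[J]$, and put $\gamma := dJ\log(2/\rho)>1$. For non-empty $A\subseteq\Theta$, define the convex body
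$$
K_j(A) := \operatorname{conv}\{\theta_j:\theta\in A\}+\rho B_j.
$$
The first lemma finds a subset on which volume gives a lower bound for probability.

**Lemma B.1.** *For every distribution $\lambda$ on $\Theta$, there exists $A\subseteq\operatorname{supp}\lambda$ with $\lambda(A)\ge1/e$ such that, for every $j\in[J]$ and every convex set $U\subseteq\mathbb R^d$,*
$$
\lambda_A\{\theta:\theta_j+\rho B_j\not\subseteq U\}\ge\frac{\operatorname{vol}(K_j(A)\setminus U)}{\gamma\operatorname{vol}K_j(A)}.
$$

**Proof.** Choose a non-empty $A\subseteq\operatorname{supp}\lambda$ that maximises $\lambda(A)^\gamma/\prod_j\operatorname{vol}K_j(A)$. Each body $K_j(\cdot)$ contains a translate of $\rho B_j$ and is contained in $2B_j$. Comparing $A$ with $\operatorname{supp}\lambda$ therefore gives $\lambda(A)^\gamma\ge(\rho/2)^{dJ}=e^{-\gamma}$.

Let $A' := \{\theta\in A:\theta_j+\rho B_j\subseteq U\}$. If $A'$ is empty, there is nothing to prove. Otherwise $K_j(A')\subseteq K_j(A)\cap U$, and $K_i(A')\subseteq K_i(A)$ for all $i$. By maximality and Bernoulli's inequality,
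$$
\frac{\operatorname{vol}(K_j(A)\cap U)}{\operatorname{vol}K_j(A)}\ge\prod_{i=1}^J\frac{\operatorname{vol}K_i(A')}{\operatorname{vol}K_i(A)}\ge\lambda_A(A')^\gamma\ge1-\gamma\lambda_A(A\setminus A').\qquad\square
$$

From now on, $A$ denotes this set. In particular, $\lambda_A\le e\lambda$. The next lemma constructs the dilation, together with a version of Jensen's inequality that permits truncation.

**Lemma B.2.** *Let $J=1$ and $p := 2^{-d}/(e\gamma)$. There exist $x_0\in\mathbb R^d$ and distributions $\nu\le32^d\lambda_A$ and $\omega\le\lambda_A/p$ with the following property.*

*Let $T\ge1$ and $\zeta\in[0,1]$. Let $G:\mathbb R^d\to[0,\infty)$ be convex, with $|G(x)-G(x')|\le\zeta$ whenever $\|x-x'\|\le\rho$. If $\beta := \lambda_A(G>T)<p$, then*
$$
\mathbb E_{\vartheta\sim\nu}\,G(2\vartheta+x_0)\le\omega(G\wedge T)+\zeta+8(d+1)T\beta/p.
$$

**Proof.** Let $K := K_1(A)$ have centroid $z$, and put
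$$
D := z+\tfrac12(K-z),\qquad D' := z+\tfrac14(K-z).
$$

*Step 1: if $A'\subseteq A$ and $\lambda_A(A\setminus A')<p$, then $D\subseteq K_1(A')$.*

Suppose that $y\in D\setminus K_1(A')$. Some closed half-space contains $y$ and is disjoint from $K_1(A')$. The body $y+\frac12(K-z)$ is contained in $K$ and has centroid $y$. By (G1), it follows that $\operatorname{vol}(K\setminus K_1(A'))\ge2^{-d}\operatorname{vol}(K)/e$. Lemma B.1 with $U=K_1(A')$ now gives $\lambda_A(A\setminus A')\ge p$, a contradiction.

*Step 2: each $y\in D$ is within $\rho$ of the mean of a distribution $\omega_y\le\lambda_A/p$.*

The set $\mathcal Z$ of means of such distributions is non-empty, compact and convex. If $y\notin\mathcal Z+\rho B_1$, then some linear functional $u$ satisfies $u(y)>\max_{\mathcal Z}u+\rho\|u\|_*$.

The set $E := \{\theta\in A:u(\theta)>\max_{\mathcal Z}u\}$ has $\lambda_A(E)<p$, since otherwise the mean of $\lambda_E$ would belong to $\mathcal Z$. Step 1 with $A'=A\setminus E$ then gives $u(y)\le\max_{\mathcal Z}u+\rho\|u\|_*$, again a contradiction.

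*Step 3: construction of $x_0$, $\nu$ and $\omega$.*

By Fubini's theorem,
$$
\int_{\mathbb R^d}\lambda_A(t+K/8)\,\mathrm dt=8^{-d}\operatorname{vol}(K).
$$
The integrand vanishes outside $K-K/8$, which is contained in a translate of $K-K$. By (G3), there exists $t$ such that $F := A\cap(t+K/8)$ has $\lambda_A(F)\ge32^{-d}$.

Set $\nu := \lambda_F$ and $x_0 := 3z/4-2t$. Then $2\theta+x_0\in D'\subseteq D$ for every $\theta\in F$. Define
$$
\omega := \sum_{\theta\in F}\nu(\theta)\,\omega_{2\theta+x_0}.
$$
These objects satisfy the required density bounds and do not depend on $G$.

*Step 4: the inequality.*

Apply Step 1 with $A'=A\cap\{G\le T\}$. By convexity, $G\le T$ on $\operatorname{conv}A'$, and so $G\le T+\zeta\le2T$ on $D$.

Fix $y\in D'$, and let $\beta' := \omega_y(G>T)\le\beta/p<1$. Let $y_1,y_2\in K$ be the means of $\omega_y$ conditioned on $\{G\le T\}$ and $\{G>T\}$ respectively, with $y_2 := y_1$ if $\beta'=0$. Jensen's inequality gives $G(y_1)\le\omega_y(G\wedge T)$. With $\sigma := 1/\{4(d+1)\}$, define
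$$
y' := y+\beta'(y_1-y_2),\qquad y'' := y+\sigma(y_2-y_1).
$$
The vector $y'-y_1$ equals $y$ minus the mean of $\omega_y$, so $G(y')\le G(y_1)+\zeta$. By (G2), $y''\in D'+\frac14(K-z)=D$, so $G(y'')\le2T$. Finally, $y=(\sigma y'+\beta'y'')/(\sigma+\beta')$. Since $G$ is convex and non-negative,
$$
G(y)\le G(y')+\frac{\beta'}\sigma G(y'')\le\omega_y(G\wedge T)+\zeta+8(d+1)T\beta/p.
$$
Take $y=2\vartheta+x_0$ and average over $\vartheta\sim\nu$. $\square$

**Lemma B.3.** *Let $a\in(0,1)$ and $q := \frac1{2\gamma}\bigl(\frac{1-a}{1+a}\bigr)^d$. For every $j\in[J]$ and $x\in K_j(A)$, there is a signed measure $w$ on $A$ such that*
$$
\sum_\theta w(\theta)=1,\qquad\sum_\theta|w(\theta)|\le\frac1a,\qquad|w|\le\frac{\lambda_A}{aq},\qquad\Bigl\|\sum_\theta w(\theta)\theta_j-x\Bigr\|\le\frac\rho a,
$$
*where the norm is that of block $j$.*

**Proof.** Write $K := K_j(A)$. Let $f=f_0+\langle u,\cdot\rangle$ be a non-zero affine function, and put $M := \max_K|f|>0$. Let $\tau$ be the fraction of the volume of $K$ on which $|f|\ge aM$.

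Choose $x_*\in K$ with $|f(x_*)|=M$. The contraction
$$
y\mapsto\frac{2a}{1+a}\,x_*+\frac{1-a}{1+a}\,y
$$
maps $K\cap\{|f|<aM\}$ into $K\cap\{|f|\ge aM\}$. Thus $\tau\ge(1-\tau)\bigl(\frac{1-a}{1+a}\bigr)^d$, and so $\tau\ge\gamma q$. By Lemma B.1 with $U=\{|f|<aM\}$, the set
$$
F := \{\theta\in A:|f(\theta_j)|+\rho\|u\|_*\ge aM\}
$$
has $\lambda_A(F)\ge q$.

Now consider the compact convex set
$$
\mathcal W := \Bigl\{\Bigl(\sum_\theta w(\theta),\ \sum_\theta w(\theta)\theta_j+\xi\Bigr):\ \sum_\theta|w(\theta)|\le1,\ |w|\le\lambda_A/q,\ \|\xi\|\le\rho\Bigr\}\subset\mathbb R^{1+d}.
$$
Take $w(\theta)=\operatorname{sign}(f(\theta_j))\lambda_F(\theta)$, and choose $\xi$ with $\langle u,\xi\rangle=\rho\|u\|_*$. This shows that the support function of $\mathcal W$ at $(f_0,u)$ is at least $aM\ge af(x)$. Since $f$ was arbitrary, $a(1,x)\in\mathcal W$. Dividing the corresponding measure by $a$ proves the claim. $\square$

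## C Construction of Tests

### C.1 Long Horizons

**Proposition C.1.** *For realisable MDPs, there is a $\Gamma\le C\,32^d\log^2(eHn)$ such that every $(\lambda,s)$ admits a $\Gamma$-test.*

**Proof.** Take $p,x_0,\nu,\omega$ from Lemma B.2. At each step, draw an independent $\vartheta\sim\nu$ and play $\pi_h^\vartheta(s_h)$. Define $G$ by (1). It is non-negative, convex and $2H$-Lipschitz, and it is at most $2H$ on $\Theta$. Put
$$
\zeta := 2H\rho=\frac1{4n},\qquad T := 3\lceil\log_2(8Hn)\rceil+1,\qquad\Lambda := \frac{8e(d+1)T}p.
$$
For $\theta\in A$, let
$$
b(\theta) := \frac{\omega(\theta)-2\nu(\theta)}{\lambda(\theta)},\qquad X(\theta) := R-V_1^\theta(s)+\{G(\theta)\wedge T\},
$$
and define
$$
L(\theta) := b(\theta)X(\theta)+\Lambda\,\mathbf 1\{G(\theta)>T\}.
$$
Set $L := 0$ outside $A$. Since $|b|\le e(1/p+2\cdot32^d)$ and $|X|\le T+2$, each of $|b|$, $\Lambda$ and $|L|$ is at most
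$$
\Gamma := e(1/p+2\cdot32^d)(T+2)+\Lambda\le C\,32^d\log^2(eHn).
$$

*Property 2.* We prove this on every trajectory. Let $\beta := \lambda_A(G>T)$. The measure $\omega-2\nu$ has total mass $-1$, so the return cancels in $R+\lambda(L)$. Using $\lambda(A)\ge1/e$, we obtain
$$
R+\lambda(L)\ge v(\lambda,s)+\omega(G\wedge T)-2\nu(G\wedge T)+\Lambda\beta/e.\tag{6}
$$
If $\beta\ge p$, then $\Lambda\beta/e\ge2T$, and the right-hand side is at least $v(\lambda,s)$. If $\beta<p$, sum (2) over the visited states and apply Lemma B.2 to get
$$
2\nu(G\wedge T)\le2\nu(G)\le\mathbb E_{\vartheta\sim\nu}\,G(2\vartheta+x_0)\le\omega(G\wedge T)+\zeta+\Lambda\beta/e.
$$
In both cases, (6) gives $R+\lambda(L)\ge v(\lambda,s)-\zeta\ge v(\lambda,s)-\Gamma/n$.

*Property 1.* We may assume that $\theta^\circ\in A$. Put $g_h^* := g_h(s_h,\theta^*)\in[0,1]$. By realisability,
$$
g_h^*=V_h^*(s_h)-\mathbb E\{r_h+V_{h+1}^*(s_{h+1})\mid s_h\}.
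$$
The policy is Markov, so telescoping gives
$$
\mathbb E\Bigl(\sum_{l=h}^Hg_l^*\Bigm|s_1,\dots,s_h\Bigr)=V_h^*(s_h)-\mathbb E(R_h\mid s_h)\le1.\tag{7}
$$
In particular, $\mathbb E\{R+G(\theta^*)\}=V_1^*(s)$.

Let $i\ge0$ be an integer. When the partial sums of $(g_h^*)$ first exceed $3i$, they are at most $3i+1$. By (7) and Markov's inequality, the remaining terms then sum to more than $2$ with conditional probability at most $1/2$. Induction gives $\mathbb P\{G(\theta^*)>3i\}\le2^{-i}$. Since $|G(\theta^\circ)-G(\theta^*)|\le\zeta\le1$, it follows that
$$
\mathbb P\{G(\theta^\circ)>T\}\le\frac1{8Hn}.
$$
Therefore
$$
|\mathbb E\,X(\theta^\circ)|\le\rho+\zeta+2H\,\mathbb P\{G(\theta^\circ)>T\}\le\frac5{8n}.
$$
As $b(\theta^\circ)$ is non-random, $\mathbb E\,L(\theta^\circ)\le5\Gamma/(8n)+\Gamma/(8n)\le\Gamma/n$. $\square$

### C.2 Short Horizons

**Proposition C.2.** *For stagewise realisable MDPs, every $(\lambda,s)$ admits a $\Gamma$-test with*
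$$
\Gamma := 6e\,dH^2\log(2/\rho)\Bigl(1+\frac dH\Bigr)^H\Bigl(1+\frac{2H}d\Bigr)^d.
$$

**Proof.** We use Lemma B.3 with $J=H$ and $a := H/(H+d)$. With this choice, $\Gamma=3eHa^{-H}/q$.

Draw $\vartheta^1\sim\lambda_A$. At step $h$, play $a_h := \pi_h^{\vartheta^h}(s_h)$, and let $w_h$ be the signed measure that Lemma B.3 associates with the $h$th block of $\vartheta^h$. Write $w_h=w_h^+-w_h^-$ for its decomposition into positive and negative parts, and let $\alpha_h\in[1,1/a]$ be the total mass of $w_h^+$. After observing $s_{h+1}$, draw $\vartheta^{h+1}\sim w_h^+/\alpha_h$ using fresh randomness.

Put $W_h := \prod_{l<h}\alpha_l\le a^{-(h-1)}$, and define
$$
Y_h^+(\theta) := Q_h^\theta(s_h,a_h)-r_h-V_{h+1}^\theta(s_{h+1}),\qquad Y_h^-(\theta) := R_h-Q_h^\theta(s_h,a_h).
$$
For $\theta\in A$, let
$$
L(\theta) := \frac1{\lambda(\theta)}\sum_{h=1}^HW_h\bigl\{w_h^+(\theta)Y_h^+(\theta)+w_h^-(\theta)Y_h^-(\theta)\bigr\},
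$$
and set $L := 0$ elsewhere. We have $|Y_h^\pm|\le3$ on $\Theta$ and $W_h|w_h|/\lambda\le ea^{-H}/q$ on $A$. Hence $|L|\le\Gamma$.

*Property 1.* Condition on the history up to and including $(\vartheta^h,s_h,a_h)$, which determines $W_h$ and $w_h$. The conditional mean of $Y_h^+(\theta^*)$ is zero, by the Bellman equation. The conditional mean of $Y_h^-(\theta^*)$ is non-positive, by optimality of $Q^*$. Replacing $\theta^*$ by $\theta^\circ$ changes each quantity by at most $2\rho$. Thus $\mathbb E\,L(\theta^\circ)\le2\rho eHa^{-H}/q\le\Gamma/n$.

*Property 2.* Let $U_h := V_h^{\vartheta^h}(s_h)-R_h$, with $R_{H+1} := 0$, so that $U_{H+1}=0$. The action $a_h$ is greedy for $\vartheta^h$, and $w_h$ has total mass one. By Lemma B.3,
$$
\begin{aligned}
U_h&\le\sum_\theta w_h(\theta)\{Q_h^\theta(s_h,a_h)-R_h\}+\rho/a\\
&=w_h^+(Y_h^+)+w_h^-(Y_h^-)+\sum_\theta w_h^+(\theta)V_{h+1}^\theta(s_{h+1})-\alpha_hR_{h+1}+\rho/a.
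\end{aligned}
$$
The rule for drawing $\vartheta^{h+1}$ gives
$$
\mathbb E\Bigl\{W_h\sum_\theta w_h^+(\theta)V_{h+1}^\theta(s_{h+1})\Bigr\}=\mathbb E\bigl\{W_{h+1}V_{h+1}^{\vartheta^{h+1}}(s_{h+1})\bigr\}.
$$
Multiplying the bound on $U_h$ by $W_h$ and taking expectations, we find that
$$
\mathbb E(W_hU_h)\le\mathbb E(W_{h+1}U_{h+1})+\mathbb E\bigl[W_h\{w_h^+(Y_h^+)+w_h^-(Y_h^-)\}\bigr]+\rho a^{-H}.
$$
Summing over $h$ yields $\mathbb E\,U_1\le\mathbb E\,\lambda(L)+H\rho a^{-H}\le\mathbb E\,\lambda(L)+\Gamma/n$. Since $U_1\ge v(\lambda,s)-R$, the result follows. $\square$

## D Lower Bound

**Proposition D.1.** *There is a universal constant $d_0$ such that $\mathcal R(d,H,n)\ge c\,(n\wedge e^{c\Psi}\sqrt n)$ for all $d\ge d_0$ and $H,n\in\mathbb N$.*

**Proof.** *Features.* Put $\kappa := \frac19(m/d)^{1/4}$ and $N := \lfloor\exp\{\kappa^2(d-2)/4\}\rfloor$. For large enough $d_0$, we have $N\ge4$ and $\log N\ge c\sqrt{md}$.

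Hoeffding's inequality and a union bound, applied to normalised random sign vectors, give unit vectors $v_1,\dots,v_N\in\mathbb R^{d-2}$ with $|\langle v_i,v_j\rangle|\le\kappa$ for $i\ne j$. Define
$$
u_i := \frac{(v_i,\sqrt{2\kappa})}{\sqrt{1+2\kappa}},\qquad M_{ij} := \langle u_i,u_j\rangle,\qquad\beta := \frac\kappa{1+2\kappa}\le\frac19.
$$
Then $M_{ii}=1$, and $\beta\le M_{ij}\le3\beta$ for $i\ne j$.

The states are $0,1,\dots,N$, together with an absorbing state $\bot$ that has zero reward and zero features. Every episode starts at $0$, and the action set is $[N]$. For $i,j\in[N]$, let $p_{0j} := 1/3$, $p_{ii} := 0$ and $p_{ij} := M_{ij}$ if $i\ne j$. At a state $i\ne\bot$, the features are $\phi_h(i,j) := (1,p_{ij}u_j)\in\mathbb R^d$.

*The MDPs.* Fix $\varepsilon\in(0,1/2]$ and $x\in[N]$. The parameter $(1/2,\varepsilon u_x)$ corresponds to the function
$$
Q(i,j) := \tfrac12+\varepsilon p_{ij}M_{jx}.
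$$
For $i\in[N]\setminus\{x\}$, action $x$ gives $p_{ix}M_{xx}=M_{ix}\ge\beta$, while every other action gives $p_{ij}M_{jx}\le9\beta^2\le\beta$. Hence
$$
\max_jQ(i,j)=\tfrac12+\varepsilon M_{ix}\qquad\text{for }i\in[N]\setminus\{x\}.\tag{8}
$$
Write $\max_jQ(x,j)=\frac12+\varepsilon\chi$, where $\chi\in[0,1]$.

At a step $h<H$, action $j$ in state $i\ne\bot$ leads to state $j$ with probability $p_{ij}$, and gives no reward in that case. Otherwise it leads to $\bot$ and gives a Bernoulli reward with mean $1/2+\Delta$, where
$$
\Delta := \frac{\varepsilon p_{ix}(1-\chi)}{1-p_{ix}}\,\mathbf 1\{j=x\}\le\frac\varepsilon2.
$$
At step $H$, it leads to $\bot$ and gives a Bernoulli reward with mean $Q(i,j)$. Exactly one Bernoulli reward is drawn in each episode.

We claim that $Q_h^*=Q$ at every step. This is immediate for $h=H$. For $h<H$ and $j\ne x$, the Bellman equation follows from (8). For $j=x$, its right-hand side is
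$$
p_{ix}\bigl(\tfrac12+\varepsilon\chi\bigr)+(1-p_{ix})\bigl(\tfrac12+\Delta\bigr)=\tfrac12+\varepsilon p_{ix}=Q(i,x).
$$
Thus the MDP is realisable. Any first action other than $x$ loses at least $\varepsilon(1-3\beta)/3\ge2\varepsilon/9$.

*Information.* Fix a learner. Let $\mathbb P_x$ be the law of its interaction with this MDP, and let $\mathbb P_0$ be the corresponding law when $\varepsilon=0$. These differ only in the means of the Bernoulli rewards.

If the Bernoulli reward follows action $x$, its mean is shifted by at most $\varepsilon/2$. If it follows another action, the mean is shifted only at step $H$, and then by at most $\varepsilon\beta$. Under any policy, $s_H\ne\bot$ with probability at most $(3\beta)^{H-2}$.

Let $n_x$ be the number of episodes in which the Bernoulli reward follows action $x$. For $0\le\delta\le1/4$, we have $\mathrm{KL}\{\mathrm{Ber}(1/2),\mathrm{Ber}(1/2+\delta)\}\le4\delta^2$. The chain rule therefore gives
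$$
\mathrm{KL}(\mathbb P_0,\mathbb P_x)\le4\varepsilon^2\{\mathbb E_0n_x+n(3\beta)^H\}.
$$
Since $\sum_xn_x=n$, the average of these divergences over $x$ is at most $8\varepsilon^2n/N'$, where $N' := N\wedge(3\beta)^{-H}$.

Let $t_x$ be the fraction of episodes whose first action is $x$. By the inequalities of Pinsker and Jensen,
$$
\frac1N\sum_{x=1}^N\mathbb E_xt_x\le\frac1N+2\varepsilon\sqrt{n/N'}.
$$
For $\varepsilon := \frac12\wedge\frac18\sqrt{N'/n}$, the right-hand side is at most $1/2$. Some $x$ therefore has
$$
\mathrm{Reg}_n\ge\frac{\varepsilon n}9\ge\frac{n\wedge\sqrt{N'n}}{72}.
$$
Finally, $\sqrt{md}\ge\Psi/2$ and $H\log\{1/(3\beta)\}\ge m\log\{3(d/m)^{1/4}\}\ge\Psi/4$. Hence $\log N'\ge c\Psi$. $\square$

## E Proofs of Main Results

**Proof of Theorem 3.1.** With $J=1$, we have $\log(en|\Theta|)\le Cd\log(eHn)$. Combine Theorem 2.3 with Proposition C.1. $\square$

**Proof of Theorem 3.2.** With $J=H$, we have $\log(en|\Theta|)\le CdH\log(eHn)$. Combine Theorem 2.3 with Proposition C.2. $\square$

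**Proof of Theorem 3.3.** The lower bound is Proposition D.1, and it applies also to the larger class of stagewise realisable MDPs. The regret never exceeds $n$.

If $H\ge d$, then $\Psi=d$ and $d\,32^d\le e^{8\Psi}$, so the upper bound follows from Theorem 3.1.

If $H\le d$, then $\Psi=H\log(ed/H)\ge H\vee\log(ed)$. Consequently,
$$
\Bigl(1+\frac dH\Bigr)^H\le e^\Psi,\qquad\Bigl(1+\frac{2H}d\Bigr)^d\le e^{2H}\le e^{2\Psi},\qquad d^2H^3\le e^{5\Psi}.
$$
Theorem 3.2 now gives the upper bound for stagewise realisable MDPs, and hence for realisable ones. $\square$
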